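\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On the Exact Graph Condition for the Convergence of\\ Monte Carlo Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES) averages the returns observed after each state-action pair and acts greedily with respect to these averages. \citet{wang2022} studied its convergence for Optimal Policy Feed-Forward (OPFF) MDPs, in which the transitions of the optimal actions form an acyclic subgraph of the MDP graph, and they asked whether a weaker condition would do. Recent work indicates that MCES can fail on general MDPs. In this paper we find the weakest condition that can be stated in terms of these two graphs. Call an edge between two distinct states critical if an optimal action uses it, or if it leaves a state that has an optimal self-loop. We show that MCES converges almost surely, for all exploring starts and on all episodic MDPs with a given pair of graphs, if and only if the critical edges contain no cycle. Our convergence theorem holds for a still larger class, which includes optimal stopping on Markov chains with arbitrary cycles, and for every discount factor $\gamma\le1$. The main new tool is a potential function, which exploits the fact that one episode updates both the exploring action and the greedy action. We also treat MDPs with non-terminating policies, where the truncation rule in the OPFF theorem needs a correction.
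\end{abstract}

\section{Introduction}

Tabular Q-learning needs very little from its exploration scheme. With suitable step sizes, it finds the optimal Q-function provided that no state-action pair is abandoned \citep{tsitsiklis1994}. The most basic Monte Carlo control method, Monte Carlo Exploring Starts (MCES), is designed around the same requirement. It starts each episode from some state-action pair, follows the greedy policy, and averages the resulting returns into the estimates of all pairs that the episode visits. \citet{sutton2018} single out its convergence as a fundamental open question.

A guarantee as general as that for Q-learning is not to be expected. Counterexamples have long been known for variants that update only the start of each episode \citep{bertsekas1996}, and \citet{oliviers2026a} recently gave a 13-state example for the original algorithm. The question is therefore which environments are safe.

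The main answer so far is due to \citet{wang2022}. They associate two graphs with an MDP: the graph of all possible transitions, and the subgraph of transitions under optimal actions. Their main theorem asserts convergence when the subgraph is acyclic, in which case the MDP is called Optimal Policy Feed-Forward (OPFF). The starts are arbitrary and no discounting is needed. However, the OPFF condition fails as soon as an optimal action can leave the state unchanged, as when an attempt fails and must be repeated. It also fails in stopping problems where it is optimal to wait while the state fluctuates. \citet{wang2022} close by asking whether a weaker condition on the MDP can guarantee convergence of the original algorithm.

We answer this question, and we determine how far a condition on the two graphs can go.
\begin{itemize}
\item We prove almost sure convergence for \emph{Block Feed-Forward} MDPs (Theorem~\ref{thm:bff}). Among episodic MDPs, this class contains the OPFF MDPs, all MDPs whose only cycles are self-loops, all optimal stopping problems, and feed-forward combinations of these. The algorithm is unmodified, the starts may be chosen adversarially, and optimal actions need not be unique.
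\item We show that a pair of graphs guarantees convergence if and only if its \emph{critical edges} contain no cycle (Theorem~\ref{thm:exact}). For every other pair we construct an undiscounted MDP with exactly these graphs on which MCES fails with positive probability. The smallest such MDP has two non-terminal states, and there is none with one.
\item We extend the convergence theorem to MDPs in which some policies never terminate (Theorem~\ref{thm:cap}). \citet{wang2022} deal with these by discarding long episodes. We show that this can cause failure even on an OPFF MDP, and that a growing cap on the episode length does not.
\end{itemize}

The difficulty in going beyond OPFF is that the returns of an optimal action now depend on the very decision that is being learned. While a poor action is greedy, an episode that starts with the optimal action may come back to the same state and collect a poor return. In that case, however, the same episode also charges a poor return to the greedy action. We build a potential function in which the second effect pays for the first.

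\section{Related Work}

One line of work obtains convergence on general MDPs by controlling the update rates. \citet{tsitsiklis2002} treats discounted problems in which all components are updated at the same rate, and \citet{chen2018} and \citet{liu2021} extend this to stochastic shortest path problems. \citet{oliviers2026b} show that, when only the initial pair is updated, it is enough for the rates to be equal among the actions of each state. \citet{oliviers2026a} achieve this by rescaling the step sizes. For a state-value version with a scalar step size, \citet{chen2026} shows that slightly non-uniform sampling can produce cycles. Other positive results add lookahead to the improvement step \citep{winnicki2023} or assume $\gamma<1/2$ \citep{delattre2025}. None of these covers the original algorithm with arbitrary starts and no discounting.

A second line of work restricts the MDP, and \citet{wang2022} is the work closest to ours. We take two ideas from it: an induction that moves backward along optimal transitions, and the observation that the estimates cannot asymptotically exceed the optimal Q-values. \citet{lubars2021} use a related induction for a discounted state-value algorithm with a known model. They allow closed recurrent classes, but require the transient states to form an acyclic graph and all actions at a state to have the same successors. The cycles in the present paper lie among transient states, where the updates are not synchronous.

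On the negative side, Example 5.12 of \citet{bertsekas1996} and the counterexample of \citet{wang2022} steer the estimates through a repeating list of steps, updating one component at a time. Our construction is also a repeating list of steps, but it has to account for all the updates along each episode. The first-visit example of \citet{oliviers2026a} is analyzed for the noise-free dynamics and supported by simulations of the sampled algorithm, with starts that depend on the current estimates. They point out that under sample averaging a rarely updated action can overtake a better one, and our construction uses this effect too. Our proof concerns the sampled algorithm, uses start distributions fixed in advance, and applies to every pair of graphs that violates our condition.

\section{MDP Formulation}

Let $\gS$ be a finite set of non-terminal states, let $\tilde s$ be the terminal state, and let $\gA(s)$ be the finite set of actions at $s\in\gS$. We write $z=(s,a)$ for a state-action pair. Taking $a$ in $s$ produces a bounded random reward and a next state, whose joint law depends only on $(s,a)$. The \emph{successors} of the action are the states that have positive probability, and the action \emph{leads into} a set if all its successors lie in that set. Policies are deterministic and stationary, and the discount factor is $\gamma\in(0,1]$.

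\subsection{Returns and Gaps}
\label{sec:gaps}

Except in Section~\ref{sec:cap}, the MDP is \emph{episodic}: every policy reaches $\tilde s$ from every state w.p.1. Episode lengths then have geometric tails, uniformly over policies and starting pairs. We write $v^\pi,q^\pi$ for the value functions of $\pi$ and $v^*,q^*$ for the optimal ones, with value $0$ at $\tilde s$. The \emph{gap} of a pair is $\Delta(s,a)=v^*(s)-q^*(s,a)$, and an action is \emph{optimal} if its gap is zero. Iterating Bellman's equation along an episode of length $T$ gives
\begin{equation}
q^*(z)-q^\pi(z)=E^\pi\Big[\sum_{t=1}^{T-1}\gamma^t\Delta(S_t,A_t)\ \Big|\ (S_0,A_0)=z\Big].
\label{eq:gap}
\end{equation}

We fix a numbering of the states, beginning with $\tilde s$, in which \emph{every optimal action at a state has a successor with a smaller number}. Such a numbering can be built one state at a time. Indeed, if each state not yet numbered had an optimal action with no numbered successor, some policy consisting of optimal actions would not terminate. Let $p_0$ be the smallest positive transition probability.

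\subsection{Classes of MDPs}
\label{sec:classes}

Following \citet{wang2022}, we use two directed graphs on $\gS$, both of which may have self-loops. The \emph{MDP graph} $\gG$ has an edge $s\to s'$ if $s'$ is a successor of some action at $s$. The \emph{optimal graph} $\gH\subseteq\gG$ has this edge if $s'$ is a successor of some optimal action. The MDP is OPFF if $\gH$ has no cycle, and in particular no self-loop.

An edge $s\to s'$ of $\gG$ with $s'\ne s$ is \emph{critical} if $\gH$ contains $s\to s'$ or $s\to s$. We call the MDP \textbf{Critically Feed-Forward (CFF)} if there is no cycle of critical edges.

Our largest class also takes into account which action uses which edge. We call the MDP \textbf{Block Feed-Forward (BFF)} if $\gS$ has an ordered partition $B_1,\dots,B_J$ such that each block $B=B_i$, with $C=\{\tilde s\}\cup B_1\cup\dots\cup B_{i-1}$, is of one of the following types.
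\begin{itemize}
\item \emph{Feed-forward block:} every optimal action at a state of $B$ leads into $C$. The other actions are unrestricted.
\item \emph{Stopping block:} every optimal action at a state of $B$ leads into $B\cup C$, and every other action at a state of $B$ leads into $C$.
\item \emph{Renewal block:} every action at a state of $B$ leads into $B\cup C$, and at most one state of $B$ has more than one action.
\end{itemize}

These classes are nested:
\begin{equation}
\text{OPFF}\ \subsetneq\ \text{CFF}\ \subsetneq\ \text{BFF}.
\label{eq:nested}
\end{equation}
In an OPFF MDP the critical edges are the edges of $\gH$, which gives the first inclusion. For the second, order the states so that critical edges point to earlier states, and make each state a block. A state with no self-loop in $\gH$ is then a feed-forward block, and a state with such a loop is a renewal block. A single state with an optimal self-loop shows that the first inclusion is strict. For the second, take a stopping block in which the optimal actions move back and forth between two states.

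\section{Monte Carlo with Exploring Starts}

Algorithm~\ref{alg:mces} is the first-visit algorithm of \citet{sutton2018}. The starting pairs and the tie-breaking may depend on the past in any way, provided that w.p.1 every pair starts infinitely many episodes.

\begin{algorithm}[htbp]
\caption{MCES}
\label{alg:mces}
\begin{algorithmic}[1]
\STATE Choose $\pi$ and $Q$ arbitrarily. Set $N(z)=Y(z)=0$ for all pairs $z$.
\FOR{$u=0,1,2,\dots$}
\STATE Select a starting pair, and from it follow $\pi$ until termination.
\FOR{each pair $z$ that occurs in the episode}
\STATE Let $G$ be the discounted return from the first occurrence of $z$.
\STATE $N(z)\leftarrow N(z)+1$, \ $Y(z)\leftarrow Y(z)+G$, \ $Q(z)\leftarrow Y(z)/N(z)$
\ENDFOR
\STATE For each state $s$ in the episode, choose $\pi(s)\in\argmax_aQ(s,a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $N_u,Y_u,Q_u,\pi_u$ be the values just before episode $u$. We say that \emph{MCES converges} if, w.p.1, $Q_u\to q^*$ and $\pi_u$ is optimal for all large $u$.

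Let $\gF_u$ contain the history before episode $u$, together with $\pi_u$ and the starting pair of that episode. Let $I_u(z)$ indicate that $z$ occurs in episode $u$, let $G_u(z)$ be its return, and put $h_u(z)=P(I_u(z)=1\mid\gF_u)$. By the strong Markov property, given $\gF_u$ and $I_u(z)=1$, the return $G_u(z)$ is distributed as the return from $z$ under $\pi_u$. Hence there are constants $\lambda_0,K_0>0$ with
\begin{equation}
E[I_u(z)G_u(z)\mid\gF_u]=h_u(z)q^{\pi_u}(z),\qquad
E[I_u(z)e^{\lambda_0|G_u(z)|}\mid\gF_u]\le K_0h_u(z).
\label{eq:moments}
\end{equation}

The last time at which the policy makes a mistake is not a stopping time, so we avoid conditioning on it. We use the strong law for martingales instead, in the following form \citep[Sections 12.13--12.14]{williams1991}.

\begin{lemma}
\label{lem:slln}
Let $X_u$ be square integrable and $\gF_{u+1}$-measurable, let $c_u\ge0$ be $\gF_u$-measurable, and suppose $\mathrm{Var}(X_u\mid\gF_u)\le Kc_u$ for a constant $K$. Then w.p.1 on the event $\{\sum_uc_u=\infty\}$,
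\[
\sum_{i<u}\big(X_i-E[X_i\mid\gF_i]\big)=o\Big(\sum_{i<u}c_i\Big).
\]
\end{lemma}

The next lemma is a routine consequence, proved in Appendix~\ref{app:avg}.

\begin{lemma}
\label{lem:avg}
W.p.1, for every pair $z$ we have $N_u(z)\big/\sum_{i<u}h_i(z)\to1$ and
\[
\liminf_uq^{\pi_u}(z)\le\liminf_uQ_u(z)\le\limsup_uQ_u(z)\le q^*(z).
\]
\end{lemma}

Call a set of states $C\ni\tilde s$ \emph{settled} if every optimal action at a state of $C$ leads into $C$ and, w.p.1, the event
\[
E_u=\{\pi_u\text{ chooses an optimal action at every non-terminal state of }C\}
\]
holds for all large $u$. On $E_u$, a trajectory that follows $\pi_u$ cannot leave $C$, and $v^{\pi_u}=v^*$ on $C$. The set $\{\tilde s\}$ is settled, and we will enlarge it one block at a time. We start with the simplest case, which is the inductive step of \citet{wang2022}.

\begin{lemma}
\label{lem:ff}
If $C$ is settled and $B$ is a feed-forward block relative to $C$, then $B\cup C$ is settled.
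\end{lemma}

\begin{proof}
Let $s\in B$. If $a$ is optimal, then $q^{\pi_u}(s,a)=v^*(s)$ on $E_u$, so $Q_u(s,a)\to v^*(s)$ by Lemma~\ref{lem:avg}. If $b$ is not optimal, then $\limsup_uQ_u(s,b)\le q^*(s,b)<v^*(s)$. Thus $b$ is greedy only finitely often.
\end{proof}

\section{BFF MDPs}

\begin{theorem}
\label{thm:bff}
Suppose the MDP is episodic and BFF. Then MCES converges, for every initialization, tie-breaking rule and choice of exploring starts.
\end{theorem}

We need the analogue of Lemma~\ref{lem:ff} for the two other types of block. In both, an optimal action may return to a state whose decision has not yet been learned.

\subsection{Stopping Blocks}

From a stopping block, a trajectory can make at most one mistake. We use this to rule out the worst mistake that recurs.

\begin{lemma}
\label{lem:stop}
If $C$ is settled and $B$ is a stopping block relative to $C$, then $B\cup C$ is settled.
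\end{lemma}

\begin{proof}
Fix a sample path on which Lemma~\ref{lem:avg} holds and $E_u$ holds for all large $u$. Call a pair $(s,b)$ with $s\in B$ \emph{persistent} if $\pi_u(s)=b$ infinitely often. For large $u$, the policy $\pi_u$ uses only persistent pairs on $B$. Let $D$ be the largest gap of a persistent pair, and suppose $D>0$. Among the persistent pairs with gap $D$, choose $(s,b)$ such that $s$ has the smallest number. Let $D'\ge0$ be the largest gap in the MDP that is smaller than $D$, and let $a$ be optimal at $s$.

For large $u$, consider a trajectory that starts with $(s,a)$ and follows $\pi_u$. It stays in $B\cup C$, and its first non-optimal action takes it into $C$. So it contains at most one non-optimal action, and the sum in (\ref{eq:gap}) is at most $D$. With probability at least $p_0^{|\gS|}$, the numbers of its states decrease until it reaches either $C$ or a state where $\pi_u$ is not optimal. Such a state has a smaller number than $s$, so on this event the sum is at most $D'$. By (\ref{eq:gap}) and Lemma~\ref{lem:avg},
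\[
\liminf_uQ_u(s,a)\ \ge\ v^*(s)-D+p_0^{|\gS|}(D-D')\ >\ q^*(s,b)\ \ge\ \limsup_uQ_u(s,b).
\]
This contradicts the persistence of $(s,b)$. Hence $D=0$.
\end{proof}

\subsection{Renewal Blocks}

In a renewal block a mistake can be repeated many times in one episode, and the bounds of Lemma~\ref{lem:avg} are no longer enough. Those bounds also hold when only the initial pair is updated, and for that kind of update \citet[Appendix A]{oliviers2026a} exhibit failure on a one-state MDP. The following proof relies on the updates made later in the episode.

\begin{lemma}
\label{lem:renew}
If $C$ is settled and $B$ is a renewal block relative to $C$, then $B\cup C$ is settled.
\end{lemma}

\begin{proof}
Let $s\in B$ be the state with more than one action; if there is none, there is nothing to prove. Start from $(s,a)$ and let $\tau$ be the first time $t\ge1$ with $S_t\in\{s\}\cup C$. The trajectory up to time $\tau$ does not depend on the policy. With $R_t$ the reward at time $t$, define
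\[
p_a=P(S_\tau=s),\quad\beta_a=E[\gamma^\tau1_{\{S_\tau=s\}}],\quad
v_a=\frac{E\big[\sum_{t<\tau}\gamma^tR_t+\gamma^\tau v^*(S_\tau)1_{\{S_\tau\in C\}}\big]}{1-\beta_a}.
\]
Since the MDP is episodic, $\beta_a\le p_a<1$. Put $\beta=\max_a\beta_a$. Splitting the return at time $\tau$ shows that $v^*(s)=\max_av_a$ and that, on $E_u$,
\begin{equation}
q^{\pi_u}(s,a)=(1-\beta_a)v_a+\beta_av_b,\qquad\text{where }b=\pi_u(s).
\label{eq:renewal}
\end{equation}
Let $m=\liminf_u\max_aQ_u(s,a)$, which is finite by Lemma~\ref{lem:avg}. It suffices to show that $m\ge v^*(s)$ w.p.1, because the upper bound in Lemma~\ref{lem:avg} then excludes every non-optimal action.

\textbf{Step 1. A threshold.}
Call a triple $(\theta,\delta,\eta)$ of rational numbers \emph{admissible} if $0<\eta\le(1-\beta)\delta/4$, every action at $s$ is
\[
\text{\emph{high}: }v_a\ge\theta+\delta,\qquad
\text{\emph{neutral}: }\theta\le v_a\le\theta+\eta,\qquad\text{or \emph{low}: }v_a\le\theta-\delta,
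\]
and at least one action is high. If $m<v^*(s)$, then $\theta<m<\theta+\eta$ for some admissible triple. To see this, take $0<2\delta<\min\{|v_a-m|:v_a\ne m\}$, then choose $\eta$, and then choose $\theta\in(m-\eta,m)$. There are countably many triples, so we may fix one and prove that $P(\theta<m<\theta+\eta)=0$.

\textbf{Step 2. The potential.}
For a small $\lambda>0$, let $\phi(x)=e^{\lambda x}/\lambda$ for $x\le0$ and $\phi(x)=x+1/\lambda$ for $x\ge0$. Then $\phi>0$ and $\phi'(x)=\min(1,e^{\lambda x})$. Also $\phi'(x+y)\le\phi'(x)e^{\lambda|y|}$, and $0\le\phi''\le\lambda\phi'$ away from $0$. Therefore
\begin{equation}
\phi(x+y)-\phi(x)\le\phi'(x)\big(y+\lambda y^2e^{\lambda|y|}\big),\qquad
|\phi(x+y)-\phi(x)|\le\phi'(x)|y|e^{\lambda|y|}.
\label{eq:taylor}
\end{equation}
Define
\[
Z_u(a)=Y_u(s,a)-\theta N_u(s,a),\qquad
\Psi_u=\sum_{a\text{ high}}Z_u(a)-\sum_{a\text{ low}}\phi(Z_u(a)).
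\]
At time $u$, give action $a$ the weight $w_a=1$ if it is high, $w_a=0$ if it is neutral, and $w_a=-\phi'(Z_u(a))$ if it is low. With $x_a=v_a-\theta$ we have $|w_a|\le1$ and $w_ax_a\ge\delta|w_a|$. Put
\[
c_u=\sum_a|w_a|h_u(s,a),\qquad L_u=\sum_aw_ah_u(s,a)\big(q^{\pi_u}(s,a)-\theta\big).
\]
The increment of $Z_u(a)$ is $I_u(s,a)(G_u(s,a)-\theta)$. By (\ref{eq:moments}) and (\ref{eq:taylor}), there is a constant $K$ such that for all $\lambda\le\lambda_0/4$,
\begin{equation}
E[\Psi_{u+1}-\Psi_u\mid\gF_u]\ge L_u-\lambda Kc_u,\qquad
E[(\Psi_{u+1}-\Psi_u)^2\mid\gF_u]\le Kc_u.
\label{eq:drift}
\end{equation}
Fix such a $\lambda$ with $\lambda K\le\eta/2$.

\textbf{Step 3. The drift.}
Write $b=\pi_u(s)$ and $E'_u=E_u\cap\{Z_u(b)>0\}\in\gF_u$. We claim that
\begin{equation}
L_u\ge\tfrac12(1-\beta)\delta\,c_u\ge2\eta\,c_u\qquad\text{on }E'_u.
\label{eq:claim}
\end{equation}
Unless the episode starts with a pair $(s,a)$ with $a\ne b$, the only action at $s$ that can occur in it is $b$. In that case $L_u=h_u(s,b)w_bx_b\ge\delta c_u$.

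Suppose then that it starts with $(s,a)$, $a\ne b$. We have $h_u(s,a)=1$ and $h_u(s,b)=p_a$, and no other action at $s$ can occur. By (\ref{eq:renewal}),
\[
L_u=(1-\beta_a)w_ax_a+(\beta_aw_a+p_aw_b)x_b.
\]
If $b$ is neutral, then $c_u=|w_a|$ and $L_u\ge((1-\beta)\delta-\eta)|w_a|$, which gives (\ref{eq:claim}). If $b$ is not neutral, then $Z_u(b)>0$ implies that $w_b$ is exactly the sign of $x_b$. Hence $c_u=|w_a|+p_a$ and
\[
(\beta_aw_a+p_aw_b)x_b\ \ge\ (p_a-\beta_a|w_a|)\,|x_b|\ \ge\ p_a(1-|w_a|)\delta.
\]
This is the point at which the update of the greedy action pays for its effect on the exploring action. It follows that
\[
L_u\ge(1-\beta)\delta\big(|w_a|+p_a(1-|w_a|)\big)\ge(1-\beta)\delta\max(|w_a|,p_a),
\]
which again gives (\ref{eq:claim}).

\textbf{Step 4. The contradiction.}
Let $N^+_u=\sum_{a\text{ high}}N_u(s,a)$, which tends to infinity. By Lemma~\ref{lem:avg}, $\sum_{i<u}c_i\ge(1-o(1))N_u^+$. Apply Lemma~\ref{lem:slln} to $1_{E'_u}(\Psi_{u+1}-\Psi_u)$ and $1_{E'_u}c_u$. On $\{m>\theta\}$, the event $E'_u$ holds for all large $u$ w.p.1, so (\ref{eq:drift}) and (\ref{eq:claim}) yield
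\[
\liminf_u\Psi_u/N_u^+\ge3\eta/2.
\]
Since $\phi>0$, we also have $\Psi_u\le N_u^+(\max_aQ_u(s,a)-\theta)$. Thus $m>\theta$ implies $m\ge\theta+3\eta/2$ w.p.1, and so $P(\theta<m<\theta+\eta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bff}]
Starting from $\{\tilde s\}$, add $B_1,\dots,B_J$ in order. By Lemmas~\ref{lem:ff}, \ref{lem:stop} and \ref{lem:renew}, the whole state space is settled. So w.p.1 the policy $\pi_u$ is optimal, and $q^{\pi_u}=q^*$, for all large $u$. Lemma~\ref{lem:avg} now gives $Q_u\to q^*$.
\end{proof}

The following special case can be checked without knowing the rewards or the optimal policy.

\begin{corollary}
\label{cor:free}
Suppose the MDP is episodic, and that each strongly connected component of $\gG$ satisfies one of the following: (i) at most one of its states has more than one action; (ii) each of its states has at most one action with a successor in the component. Then MCES converges.
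\end{corollary}

\begin{proof}
Order the components so that edges between them point to earlier ones. A component of type (i) is a renewal block. In a component of type (ii), the states whose optimal actions all lead out of the component form a feed-forward block. At each remaining state, the only action that can stay in the component is optimal. So the remaining states, placed next, form a stopping block.
\end{proof}

Case (i) covers every MDP whose only cycles are self-loops, with any number of actions. An example is the pricing of a fixed stock of items, where the state is the remaining stock and an offer may be declined. Case (ii) covers optimal stopping, in which each state has one action that continues and some actions that terminate. It also covers problems with several successive stopping decisions.

\section{CFF MDPs}

We now show that no condition on the two graphs that is weaker than CFF can guarantee convergence.

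\begin{theorem}
\label{thm:exact}
Let $\gH\subseteq\gG$ be directed graphs on a finite set $\gS$.
\begin{itemize}
\item[(a)] If there is no cycle of critical edges, then MCES converges on every episodic MDP with MDP graph $\gG$ and optimal graph $\gH$, for all exploring starts.
\item[(b)] If there is such a cycle, then there are an episodic MDP with $\gamma=1$, MDP graph $\gG$, optimal graph $\gH$ and a unique optimal policy, and a choice of exploring starts, with the following property. For every initialization and tie-breaking rule, with positive probability $Q_u\not\to q^*$ and $\pi_u$ is non-optimal infinitely often. The starts are independent, their distributions are fixed in advance, and their probabilities are bounded below by a positive constant, uniformly over pairs and episodes.
\end{itemize}
\end{theorem}

Part (a) follows from (\ref{eq:nested}) and Theorem~\ref{thm:bff}. Part (b) is proved in Appendix~\ref{app:counter}. The idea is that a second state with a decision upsets the accounting in Lemma~\ref{lem:renew}. One state on the cycle has two good actions, and another has two copies of a bad action. While the best action is greedy at the first state, a single episode can credit a positive return to both copies. The copies accumulate more credit than either good action. They then stay greedy long enough to drive the estimates of both good actions below zero, and the process can be repeated.

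\begin{corollary}
MCES converges for all exploring starts on all episodic MDPs with MDP graph $\gG$ if and only if every cycle of $\gG$ is a self-loop. In particular, the smallest number of non-terminal states for which MCES can fail on an episodic MDP is two.
\end{corollary}

\begin{proof}
If every cycle is a self-loop, part (a) applies to every $\gH$. Otherwise apply part (b) with $\gH=\gG$.
\end{proof}

\section{MDPs with Non-Terminating Policies}
\label{sec:cap}

In a gridworld a poor policy may walk in circles forever, so episodes have to be cut. Algorithm 2 of \citet{wang2022} fixes an upper bound $M$ on the number of states and discards every episode that does not end in fewer than $M$ steps. When transitions are random, this conditions the returns on early termination, and Theorem 2 of that paper does not hold as stated.

To see this, let $M\ge3$ and $\gS=\{s,s'\}$. The only action at $s'$ pays $M$ and terminates. At $s$, action $a^*$ pays $0$ and terminates. Action $a$ pays $-1$, moves to $s'$ with probability $1/(2M)$, and otherwise stays at $s$. Then $v^*(s)=0$ and $q^*(s,a)=-1/2$, so the MDP is OPFF. Suppose that the first episode starts with $(s,a)$ and moves directly to $s'$. Then $a$ becomes greedy. While it is greedy, every retained return for $(s,a)$ is positive, whereas $Q(s,a^*)\le0$. So $a$ stays greedy forever.

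We use a different rule. \emph{Capped MCES} stops episode $u$ after at most $M_u$ steps and processes the rewards collected so far as in Algorithm~\ref{alg:mces}. Here $M_u\ge1$ is any deterministic integer sequence with $M_u/\log u\to\infty$. In place of the episodic assumption we require:
\begin{itemize}
\item[(A)] $v^*$ is finite and satisfies Bellman's equation, and every policy consisting of optimal actions terminates w.p.1 from every state.
\end{itemize}
The first half of (A) is the usual basis for speaking of optimal actions. The second half is automatic for OPFF MDPs.

\begin{theorem}
\label{thm:cap}
Suppose the MDP is BFF and satisfies (A). Suppose also that in each renewal block, no action at the state with several actions returns to that state w.p.1 without leaving the block. Then capped MCES converges for all exploring starts. In particular, it converges on every OPFF MDP satisfying (A).
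\end{theorem}

The proof is in Appendix~\ref{app:cap}.

\section{Conclusion}

Theorem~\ref{thm:bff} shows that the original MCES algorithm tolerates cycles under the optimal policy, which answers the question of \citet{wang2022}. Theorem~\ref{thm:exact} completes the picture for conditions on the MDP graph and the optimal graph: such a condition guarantees convergence under all exploring starts exactly when it excludes cycles of critical edges. Theorem~\ref{thm:cap} carries the positive results over to environments in which episodes must be cut.

Our characterization concerns pairs of graphs, and a particular MDP with a critical cycle may still be safe, as optimal stopping shows. We have not characterized the individual MDPs on which MCES converges. Also, the start distributions in Theorem~\ref{thm:exact}(b) vary with time. We do not know whether the same graph condition is necessary when all starts are drawn from a single distribution.

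\appendix

\section{Proof of Lemma \ref{lem:avg}}
\label{app:avg}

Exploring starts give $N_u(z)\to\infty$. By L\'evy's extension of the Borel--Cantelli lemmas \citep[Section 12.15]{williams1991}, it follows that w.p.1 $\sum_uh_u(z)=\infty$ and $N_u(z)/\sum_{i<u}h_i(z)\to1$. By (\ref{eq:moments}), the variable $X_u=I_u(z)(G_u(z)-q^{\pi_u}(z))$ has conditional mean zero and conditional variance at most a constant times $h_u(z)$. Lemma~\ref{lem:slln} gives $\sum_{i<u}X_i=o(N_u(z))$, that is,
\[
Q_u(z)-\frac1{N_u(z)}\sum_{i<u}I_i(z)\,q^{\pi_i}(z)\to0\quad\text{w.p.1.}
\]
The inequalities follow, since $N_u(z)\to\infty$ and $q^{\pi_i}\le q^*$. \qed

\section{Proof of Theorem \ref{thm:cap}}
\label{app:cap}

Generate every episode in full, possibly with infinite length, and show the algorithm only its first $M_u$ steps. We compare the recorded returns with \emph{surrogate returns}, which are defined from the full episode. If $\gamma<1$, or if the episode terminates, the surrogate is the full first-visit return. If $\gamma=1$ and the episode does not terminate, the surrogate is a constant $-K_1$.

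In a finite Markov chain, the probability that a hitting time is finite and exceeds $t$ decays geometrically in $t$. So the surrogates have a finite exponential moment. Let $\hat q^\pi(z)$ be their mean under $\pi$. If $\gamma<1$, or if $\pi$ terminates w.p.1 from $z$, then $\hat q^\pi(z)=q^\pi(z)\le q^*(z)$. In each of the finitely many other cases, $\hat q^\pi(z)\le q^*(z)$ once $K_1$ is large enough. Fix such a $K_1$. The proof of Lemma~\ref{lem:avg} then applies to the counts, sums and averages $\hat N_u,\hat Y_u,\hat Q_u$ of the surrogates, with $\hat q^\pi$ in place of $q^\pi$.

\textbf{Step 1. The effect of the cap.}
We claim that w.p.1, for all large $u$:
\begin{itemize}
\item[(i)] every pair that occurs in the full episode first occurs before time $M_u/2$, and if the episode terminates it does so before that time;
\item[(ii)] if $\gamma=1$ and the episode does not terminate, every recorded return is at most $-K_1$.
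\end{itemize}
Since $M_u/\log u\to\infty$, the Borel--Cantelli lemma reduces this to showing that the failure probability is exponentially small in $M=M_u$, uniformly over policies and starts. For (i), this is the bound on hitting times above.

For (ii), note that the numbering of Section~\ref{sec:gaps} exists under (A). So in any $|\gS|$ consecutive steps, the trajectory terminates or takes a non-optimal action with conditional probability at least $p_0^{|\gS|}$. A binomial tail bound gives $c>0$ such that, outside an event of exponentially small probability, a non-terminating episode has $\sum_{M/2\le t<M}\Delta(S_t,A_t)\ge cM$. By Bellman's equation,
\[
R_t=v^*(S_t)-v^*(S_{t+1})-\Delta(S_t,A_t)+\xi_t,
\]
where the $\xi_t$ are bounded martingale differences, set to zero after termination. By Azuma's inequality and a union bound, $\sum_{t_0\le t<M}\xi_t\le cM/2$ for all $t_0<M$, again outside an event of exponentially small probability. A return recorded from a time $t_0<M/2$ is then at most $2\|v^*\|_\infty-cM/2$, which is below $-K_1$ for large $M$. This proves the claim.

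Consequently, for large $u$, the same pairs receive a recorded and a surrogate return. The two are equal if the episode terminates. Otherwise the recorded return exceeds the surrogate by at most $o(1)$: this is (ii) if $\gamma=1$, and the difference is $O(\gamma^{M_u/2})$ if $\gamma<1$. Hence $\limsup_uQ_u(z)\le q^*(z)$ for every $z$.

\textbf{Step 2. The induction.}
Let $C$ be settled and let $B$ be the next block. Apart from the upper bound just proved, Lemmas~\ref{lem:ff} and \ref{lem:stop} use only the returns of the optimal pairs of $B$, and Lemma~\ref{lem:renew} uses only those of the pairs at $s$. On $E_u$, a full episode that contains such a pair $z$ terminates w.p.1. For feed-forward and stopping blocks, this follows from (A), because at most one non-optimal action is taken after $z$. For renewal blocks, it follows from (A) and the assumption that $p_a<1$ for all $a$.

By Step 1, for these pairs $Y_u-\hat Y_u$ and $N_u-\hat N_u$ are eventually constant, so $Q_u-\hat Q_u\to0$. Moreover $\hat q^{\pi_u}(z)=q^{\pi_u}(z)$ on $E_u$, and (\ref{eq:gap}) is valid there. The lower bound of Lemma~\ref{lem:avg} therefore holds for these pairs, and the proofs of Lemmas~\ref{lem:ff} and \ref{lem:stop} apply as written.

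In Lemma~\ref{lem:renew}, define $Z_u$, $h_u$ and $N_u^+$ from the full episodes and their surrogates. Steps 1 to 3 of that proof do not use the fact that $\pi_u$ is greedy. Step 4 uses it only to conclude that $Z_u(\pi_u(s))>0$ eventually on $\{m>\theta\}$. This remains true, and $m$ is the same for $Q_u$ and $\hat Q_u$, because $Q_u-\hat Q_u\to0$ at $s$.

Thus all states are settled. By (A), all but finitely many episodes then terminate, so $Q_u-\hat Q_u\to0$ and $\hat Q_u\to q^*$ for every pair. \qed

\section{Counterexample}
\label{app:counter}

This appendix proves Theorem~\ref{thm:exact}(b). Fix a simple cycle $\Gamma:s_1\to s_2\to\dots\to s_k\to s_1$ of critical edges, so that $k\ge2$. Let $\gamma=1$, and let $\eps$ be the reciprocal of a sufficiently large integer. Constants in $O(\cdot)$ depend only on the graphs.

\subsection{MDP Formulation}

There are four kinds of action. In each case, any probability not specified goes to the terminal state.
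\begin{itemize}
\item Every state has a \emph{base} action $o$, with reward exactly $0$. On $\Gamma$, it moves to the next state of $\Gamma$ with probability $1-\eps$. Off $\Gamma$, it moves with probability $1-\eps$ to a uniformly chosen $\gH$-successor, if there is one.
\item There are four \emph{working} actions: the \emph{twins} $g_1,g_2$ at $s_1$, and $d,c$ at $s_2$. Each moves to the next state of $\Gamma$ with probability $1-\eps$. The mean reward of $a$ is $k\eps\rho(a)$, where
\[
\rho(g_1)=\rho(g_2)=-11,\qquad\rho(d)=6,\qquad\rho(c)=16,\qquad\rho(o)=0.
\]
\item If the edge of $\Gamma$ leaving a state is not in $\gH$, then that state has a self-loop in $\gH$, since the edge is critical. We give it a \emph{waiting} action, which has mean reward $20k\eps$ and stays in place with probability $1-\eps$.
\item Every state has a \emph{filler} action with mean reward $-5$. With probability $\eps$ it moves to a uniformly chosen $\gG$-successor, if there is one.
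\end{itemize}
Waiting and filler actions are called \emph{dormant}. The reward of each non-base action is its mean plus an independent fair choice of $\pm2$.

The \emph{designated} action of a state is its waiting action if it has one. Otherwise it is $c$ at $s_2$ and $o$ at every other state. We make one final change to the designated actions on $\Gamma$: we remove probability $\eps^3$ from the non-terminal transition and spread it uniformly over the $\gH$-successors of the state.

\begin{lemma}
This MDP is episodic, $|q^\pi|\le20k$ for all $\pi$, and the designated actions are the only optimal actions. Its MDP graph is $\gG$ and its optimal graph is $\gH$.
\end{lemma}

\begin{proof}
Every action terminates with probability at least $\eps$, and the absolute value of its mean reward is at most $20k$ times its termination probability. This gives the first two statements. The policy that uses only base actions has value $0$, so $v^*\ge0$. A filler has $q^*\le-5+20k\eps<0$ and is not optimal. This settles the states off $\Gamma$.

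At a state $s$ with a waiting action, $v^*(s)\ge20k\eps+(1-\eps-\eps^3)v^*(s)$, so $v^*(s)\ge20k/(1+\eps^2)$. The base and working actions there have $q^*\le16k\eps+20k(1-\eps)$, which is smaller. At any other state of $\Gamma$, the transition laws of the non-filler actions differ by $O(\eps^3)$, and the mean reward of the designated action exceeds that of each other action by at least $10k\eps$.

Finally, the non-terminal successors of each designated action are exactly the $\gH$-successors of its state. The fillers use all edges of $\gG$, and no action uses any other edge.
\end{proof}

For $a\in\{o,g_1,g_2\}$ and $b\in\{o,d,c\}$, let $[a,b]$ be the policy that uses $a$ at $s_1$, $b$ at $s_2$ and $o$ elsewhere. We write $[g,b]$ when $a$ is either twin. Under $\pi=[a,b]$, one lap of $\Gamma$ has mean reward $k\eps(\rho(a)+\rho(b))+O(\eps^2)$, terminates with probability $k\eps+O(\eps^2)$, and is diverted with probability $O(\eps^3)$. Hence every non-filler pair $z$ at a state of $\Gamma$ has $q^\pi(z)=\rho(a)+\rho(b)+O(\eps)$:
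\begin{equation}
\begin{array}{c|cccccc}
\pi&[o,o]&[o,d]&[o,c]&[g,o]&[g,d]&[g,c]\\\hline
q^\pi(z)\text{, up to }O(\eps)&0&6&16&-11&-5&5
\end{array}
\label{eq:table}
\end{equation}
An episode that starts from such a pair visits each pair $(s_i,\pi(s_i))$ with probability $1-O(\eps)$. We also need a finer estimate. Comparing first steps shows that for each working pair $(s,a')$,
\begin{equation}
q^\pi(s,a')=v^\pi(s)+k\eps\big(\rho(a')-\rho(\pi(s))\big)+O(\eps^3).
\label{eq:fine}
\end{equation}
Note that $v^{[o,o]}=0$ exactly. From now on we refer to a working pair by its action.

\subsection{The Exploring Starts}

We use constants $\Lambda,\zeta,n_0$, chosen below in this order. Here $\Lambda\ge2$ is an integer and $n_0$ is a multiple of $7/\eps$. The schedule opens with a \emph{prelude}, in which each pair is scheduled $n_0$ times. Rounds $j=1,2,\dots$ follow. With $n=n_j=\Lambda^jn_0$, round $j$ consists of these steps:
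\begin{center}
\begin{tabular}{cll}
\toprule
Step&Scheduled start&Number of episodes\\
\midrule
0&each base pair in turn&$\eps^{-5}n$ each\\
1&$d$&$12n$\\
2&$c$&$n$\\
3&$g_1$ or $g_2$, by an independent fair coin&$10n$\\
4&$c$&$14n$\\
5&each dormant pair in turn&$\eps n$ each\\
6&$d$&$3n/7$\\
7&each twin in turn&$\eps^{-2}n$ each\\
\bottomrule
\end{tabular}
\end{center}
In every episode, independently with probability $\zeta$, the scheduled start is replaced by a uniformly chosen pair. The starts thus have the properties stated in the theorem.

With positive probability, no start in the prelude is replaced, each of its episodes ends after one step, and all its reward noises equal $-2$. We condition on this event. Then, whatever the initialization, the following holds at the beginning of round $j=1$:
\begin{equation}
N(z)\ge\tfrac12\eps n_{j-1}\ \text{ for all }z,\qquad
|Q(z)|\le\tfrac12\eps^2\ \text{ for base }z,\qquad
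Q(z)\le-2\eps\ \text{ for all other }z.
\label{eq:inv}
\end{equation}

Let $\bar h_u(z)$ be the probability that $z$ occurs in an episode that has the scheduled start and follows $\pi_u$, averaged over the coin in Step 3. We call $\bar h_u(z)$ and $\bar h_u(z)q^{\pi_u}(z)$ the \emph{nominal increments} of $N(z)$ and $Y(z)$. Put $\kappa=\eps^4/\Lambda$. Let $\mathcal E$ be the event that, for every $j$, every $z$ and every interval of episodes within round $j$, the actual changes in $N(z)$ and $Y(z)$ differ from the sums of their nominal increments by at most
\[
\kappa n_j=\eps^4n_{j-1}.
\]

Round $j$ has at most $Ln_j$ episodes, where $L$ depends only on $\eps$ and the graphs. So on $\mathcal E$, at the beginning of round $j$, we have $N(z)+|Y(z)|\le L'n_{j-1}$ with $L'$ independent of $\Lambda$ and $j$. Choose $\Lambda\ge L'\eps^{-4}$. Then on $\mathcal E$,
\begin{equation}
N(z)+|Y(z)|\le\eps^4n_j\qquad\text{at the beginning of round }j.
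\label{eq:small}
\end{equation}

Given the past episodes and $\pi_u$, the conditional mean of an actual increment differs from the nominal increment by at most $20k\zeta$. Choose $\zeta>0$ with $20k\zeta L\le\kappa/2$. The remaining errors are martingale differences whose variances are bounded in terms of $\eps$ and the graphs. By Doob's maximal inequality, the probability that one of their partial sums over round $j$ exceeds $\kappa n_j/4$ in absolute value is at most $L''/n_j$, with $L''$ independent of $n_0$ and $j$. Since $\sum_{j\ge1}1/n_j\le1/n_0$, we can choose $n_0$ so that $\mathcal E$ has conditional probability at least $1/2$.

\subsection{Analysis of One Round}

The rest of the argument is deterministic.

\begin{lemma}
\label{lem:round}
On $\mathcal E$, suppose (\ref{eq:inv}) holds at the beginning of round $j$. Then the policy is $[o,o]$ throughout Step 0, every base pair has $|Q|\le\eps^2$ throughout the round, and (\ref{eq:inv}) holds with $j+1$ in place of $j$ at the end of the round.
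\end{lemma}

\begin{proof}
Call a pair \emph{idle} in an episode if it is neither scheduled nor greedy. Its nominal increments are then zero. By (\ref{eq:inv}), each non-base pair begins the round with $Y+\eps N\le-\frac12\eps^2n_{j-1}$, and errors can raise this quantity by at most $2\eps^4n_{j-1}$. Therefore:
\begin{itemize}
\item[($*$)] A non-base pair keeps $Q\le-\eps$ as long as, in each episode of the round so far, it has been idle or has had $q^{\pi_u}\le-\eps$.
\end{itemize}

\textbf{Step 0. Start with the base pairs.}
While the policy is $[o,o]$, all non-base pairs are idle, and the nominal increments of $Y$ are zero for base pairs. By (\ref{eq:inv}), base pairs keep $|Q|\le\frac12\eps^2+2\eps^3\le\eps^2$. By ($*$) and induction over episodes, the policy remains $[o,o]$.

After this step, each base pair has $N\ge\eps^{-5}n/2$ and $|Y|\le2\eps^4n$. The rest of the round has $O(\eps^{-2}n)$ episodes. So whatever policies are used, base pairs have $|Q|=O(\eps^3)\le\eps^2/2$ for the rest of the round. By ($*$), no non-base pair can become greedy before it is first scheduled in the round. In particular, all policies in Steps 1 to 4 have the form $[a,b]$.

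From here on we measure $N$, $Y$ and time in units of $n$. By (\ref{eq:small}) and the definition of $\mathcal E$, the inherited totals and all errors are $O(\eps^4)$. So once a pair has accumulated a nominal count of at least $\eps/2$ in the round, its estimate is within $O(\eps^3)$ of the average of $q^{\pi_u}$ over the round so far, weighted by its nominal counts.

\textbf{Step 1. Start with $d$.}
The policy is $[o,o]$ or $[o,d]$. Let $v=v^{[o,d]}(s_2)=6+O(\eps)$. By (\ref{eq:fine}), the mean return of $d$ lies between $11\eps$ and $v$. From time $\eps$ on, we therefore have $10\eps\le Q(d)\le v+O(\eps^3)$, and $d$ is greedy. The step ends with $(N(d),Y(d))=(12,72)+O(\eps)$.

\textbf{Step 2. Start with $c$.}
Action $d$ has nonzero nominal increments only under $[o,d]$, where its mean return is $v$. So $6-O(\eps)\le Q(d)\le v+O(\eps^3)$ throughout, and the policy is $[o,d]$ or $[o,c]$. By (\ref{eq:table}) and (\ref{eq:fine}), the mean return of $c$ is at least $v+10k\eps-O(\eps^3)$ under both. Thus $c$ is greedy from time $\eps$ on. The step ends with $(N(c),Y(c))=(1,16)+O(\eps)$, and the totals of $d$ have changed by $O(\eps)$.

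\textbf{Step 3. Start with a random twin.}
As long as $c$ is greedy, $d$ is idle and $Q(d)=6+O(\eps)$. Meanwhile, by (\ref{eq:table}), at time $\tau$ into the step,
\[
Q(c)\ge\frac{16+5\tau}{1+\tau}-O(\eps)=6+\frac{10-\tau}{1+\tau}-O(\eps).
\]
So $c$ remains greedy until time $10-O(\eps)$. In this period the twins have mean returns of at least $5-O(\eps)$. Hence the policy is $[g,c]$ from time $\eps$ to time $10-O(\eps)$. Under this policy, the greedy twin has nominal count increment $1-O(\eps)$, and the other twin has nominal count increment $1/2$. Write $Y(g)=Y(g_1)+Y(g_2)$. Up to $O(\eps)$, the step ends with
\[
(N(c),Y(c))=(11,66),\qquad(N(d),Y(d))=(12,72),\qquad Y(g)=\tfrac32\cdot5\cdot10=75.
\]
The counts of the working pairs are $O(1)$ until Step 7. So until then, a twin beats the base action at $s_1$ whenever $Y(g)$ exceeds a fixed positive constant.

\textbf{Step 4. Start with $c$.}
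Let $\alpha$ and $\sigma$ be the times spent so far in this step under $[g,c]$ and $[g,d]$, respectively. As long as no other policy has been used, we have, up to $O(\eps)$,
\begin{gather*}
N(c)=11+\alpha+\sigma,\qquad Y(c)=66+5\alpha-5\sigma,\\
N(d)=12+\sigma,\qquad Y(d)=72-5\sigma,\qquad Y(g)=75+5\alpha-5\sigma.
\end{gather*}
Since $\sigma\le14$, we have $Y(d)\ge2-O(\eps)$ and $Y(g)\ge5-O(\eps)$. So no other policy is used in this step. Whenever $c$ is greedy, $Q(c)+5\ge Q(d)+5$, and hence
\[
\frac{121+10\alpha}{11+\alpha+\sigma}\ge\frac{132}{12+\sigma}-O(\eps),
\qquad\text{that is,}\qquad12\alpha+(11-10\alpha)\sigma\le O(\eps).
\]
For $\alpha\le1$ this forces $\alpha=O(\eps)$. Now $\alpha$ starts at $0$ and grows only when $c$ is greedy, in increments of $1/n\le\eps$. Thus $\alpha=O(\eps)$ throughout. Up to $O(\eps)$, the step ends with $\sigma=14$ and
\begin{equation}
Y(c)=-4,\qquad Y(d)=2,\qquad Y(g)=5.
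\label{eq:after4}
\end{equation}

\textbf{Step 5. Start with the dormant pairs.}
This step takes time $O(\eps)$, so (\ref{eq:after4}) remains true up to $O(\eps)$. The policy is therefore $[g,d]$ unless a dormant pair becomes greedy. Under $[g,d]$, both waiting and filler pairs have mean return $-5+O(\eps)$. By ($*$), none becomes greedy. Each ends the step with $N=\eps+O(\eps^4)$ and $Q=-5+O(\eps)$. It is then idle, and keeps these estimates, for the rest of the round.

\textbf{Step 6. Start with $d$.}
Action $c$ is idle, with $Y(c)=-4+O(\eps)$. While a twin is greedy, the policy is $[g,d]$ or $[g,o]$, and both $Y(d)$ and $Y(g)$ decrease at a nominal rate between $5-O(\eps)$ and $11+O(\eps)$. Thus $Y(g)\ge5-33/7-O(\eps)=2/7-O(\eps)$, and a twin is greedy throughout. The step ends with
\[
Y(d)\le2-15/7+O(\eps)=-1/7+O(\eps).
\]

\textbf{Step 7. Start with the twins.}
Both $Q(c)$ and $Q(d)$ are now below a negative constant. So these pairs are idle and remain so, and the policy is $[g,o]$ or $[o,o]$. By (\ref{eq:table}) and (\ref{eq:fine}), the mean return of a twin is at most $-11k\eps+O(\eps^3)\le-21\eps$ under both. Each twin enters the step with totals $O(1)$ and receives a nominal count of at least $\eps^{-2}$. It therefore ends with $Q\le-21\eps+O(\eps^2)\le-2\eps$.

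At the end of the round, every pair has $N\ge\eps/2$ in units of $n_j$, base pairs have $|Q|\le\eps^2/2$, and all other pairs have $Q\le-2\eps$. This is (\ref{eq:inv}) for round $j+1$.
\end{proof}

With positive probability, the prelude goes as described and $\mathcal E$ holds. By induction, Lemma~\ref{lem:round} then applies to every round. The policy $[o,o]$, which is not optimal at $s_2$, is used infinitely often. Moreover $|Q_u(s_1,o)|\le\eps^2$ at all times after the prelude, whereas $q^*(s_1,o)\ge16-O(\eps)$ by (\ref{eq:table}). This proves Theorem~\ref{thm:exact}(b). \qed

\end{document}
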